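# 1 When Does a Good Embedding Suffice for Domain Adaptation?

Claude

*Autonomous unpublished manuscript*

*A common approach to domain adaptation searches a family of embeddings for one under which the training and test data look alike and the training labels are predictable. We ask for which families it is enough to know that some member does this and is also correct on the test task. We consider binary labels, one embedding shared by both domains, and arbitrary distributions. We answer the question for all finite families and all families definable in an o-minimal structure, which include every fixed ReLU or sigmoid architecture. Adaptation is possible exactly when $b(K)=o(K)$, where $b(K)$ counts label flips along $K$-step chains of points that two members of the family alternately merge. When it is possible, minimizing training error plus a suitable $d_{\mathcal A}$ distance achieves it. For a fixed finite family with at least one flip, the minimax error from $m$ examples has order $b(\sqrt m)/\sqrt m$. Whether adaptation is possible is undecidable, already for families of two ReLU networks.*

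---

## 1.1 Introduction

A learner receives labeled examples from a training task and unlabeled examples from a different test task. Ben-David (2009) bounds the test error of a classifier by three terms: its training error, a distance between the unlabeled distributions, and the joint error $\lambda$ of the best classifier in its class. That chapter ends with a proposal, taken from Ben-David et al. (2007), for making real use of the unlabeled data: embed both domains so that their images are close. Minimizing training error plus such a distance over a family of embeddings has since become a standard method (Ganin et al., 2016).

The bound does not justify this method. The term $\lambda$ depends on the embedding and cannot be observed, so the search may increase it. Zhao et al. (2019) and Johansson et al. (2019) give examples in which this happens. Johansson et al. also point out that the existence of a perfect embedding does not, in general, allow any method to succeed. This leaves open which families of embeddings turn the existence of a good one into a guarantee.

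We show that the answer depends on one sequence of integers. Take two members of the family, and move through the domain by alternately using the identifications made by the first and by the second. Stop only at points where their classifiers agree. Let $b(K)$ be the largest number of times the label can change in $K$ steps. We prove the following.

- For finite or o-minimally definable families, adaptation is possible if and only if $b(K)=o(K)$ (Theorem 1.9). Some complexity restriction of this kind is necessary (Example 5).
- For the same families, suppose the good embedding has training error plus distribution mismatch at most $\varepsilon$. An excess test error linear in $\varepsilon$ is attainable in the large-sample limit if and only if $b$ is bounded (Theorem 1.9).
- For a family of $N$ members with at least one flip, $b$ determines the minimax error for every $\varepsilon$ and every sample size. The bounds match up to absolute constants and a factor $\log N$ in the sample size (Theorem 1.10).
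- A single nondegenerate crossing of two smooth decision boundaries makes adaptation impossible (Proposition 1.12). For pairs of ReLU networks, no algorithm decides whether it is possible (Theorem 1.14).

Earlier positive results are of a different kind. Wu et al. (2019) assume geometric properties of the distributions. Chuang et al. (2019) give upper bounds that account for the complexity of the embedding class. Ruan et al. (2022) characterize the representations that are optimal for given domains. Gulrajani and Hashimoto (2022) and Shrestha and Fu (2024) prove identifiability of a map between domains, using conditions on the distributions or side information. Stavropoulos (2026) sharpens the classical bound through multiaccuracy. We know of no earlier necessary and sufficient condition on the family itself.

Several of our tools are classical. Our chains are a constrained form of the "lightning bolts" used to study sums of two superpositions (Diliberto and Straus, 1951; Arnold, 1957). The recursion in Lemma 1.3 is the dynamic program for mean-weight paths (Karp, 1978). Sandwiching a disagreement set between functions whose means can be compared is used, with polynomials, by Klivans et al. (2024). The lower bounds use Le Cam's two-point method.

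---

## 1.2 Formal Framework and Notation

A *task* is a distribution over $\mathcal X\times\{0,1\}$. There is a training task and a test task, with marginals $D_{tr}$ and $D_{te}$ on $\mathcal X$. The errors of a classifier $h$ on the two tasks are $Er^{tr}(h)$ and $Er^{te}(h)$. We identify $h$ with the set $h^{-1}(1)$. For a class $\mathcal A$ of sets, the distance of Kifer et al. (2004) is

$$d_{\mathcal A}(D,D')=2\sup_{A\in\mathcal A}|D(A)-D'(A)|.$$

Taking all measurable sets gives $d_{L_1}$.

A *representation* $\theta$ consists of an embedding $\phi_\theta:\mathcal X\to\mathcal Z$ and a head $g_\theta:\mathcal Z\to\{0,1\}$. Its classifier is $h_\theta=g_\theta\circ\phi_\theta$. A *family* $\Theta$ is any nonempty set of representations, and it is known to the learner. We write $x\sim_\theta x'$ when $\phi_\theta(x)=\phi_\theta(x')$, and call the equivalence classes *$\theta$-cells*.

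The *defect* of $\theta$ for a pair of tasks is

$$\operatorname{def}(\theta)=Er^{tr}(h_\theta)+\tfrac12\, d_{L_1}(\phi_\theta D_{tr},\phi_\theta D_{te}),$$

where $\phi_\theta D$ is the image of $D$. We call $\theta$ *perfect* if its defect and its test error are both zero.

A *learner* receives $m$ labeled training examples and $m$ unlabeled test examples, all independent. It may be randomized and may output any classifier $\hat h$.

**Definition 1.1** *For $\varepsilon\ge0$, let*

$$R(\varepsilon,m)=\inf_{\text{learners}}\ \sup\ \big(\mathbf E\,Er^{te}(\hat h)-Er^{te}(h_\theta)\big),$$

*where the supremum is over all pairs of tasks and all $\theta\in\Theta$ with $\operatorname{def}(\theta)\le\varepsilon$. Let $R(\varepsilon,\infty)=\lim_m R(\varepsilon,m)$. The family **allows adaptation** if $R(0,\infty)=0$.*

The learner never sees test labels, and the difference above is largest when those labels are given by $h_\theta$. So $R(0,m)$ is exactly the minimax test error under the promise that $\Theta$ contains a perfect representation.

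As is customary in VC theory, we assume that the functions, suprema and minimizers we form are measurable. Functions constant on cells are assumed measurable as functions on $\mathcal Z$. Logarithms are to base 2, and $c$ denotes an absolute constant.

---

## 1.3 A Basic Taxonomy of Families

For $\theta,\tau\in\Theta$, let $C=C_{\theta,\tau}$ be the set on which $h_\theta$ and $h_\tau$ disagree.

**Definition 1.2** *A **zigzag** with $K$ steps for $(\theta,\tau)$ is a sequence of points, repetitions allowed,*

$$x_0\sim_\theta z_1\sim_\tau x_1\sim_\theta z_2\sim_\tau\cdots\sim_\theta z_K\sim_\tau x_K,$$

*in which no $x_i$ belongs to $C$. Step $i$ is a **flip** if $z_i\in C$. The **flip profile** $b(K)$ is the largest number of flips in a $K$-step zigzag, over all $\theta,\tau\in\Theta$.*

Each $x_i$ has a label on which both classifiers agree. Since $h_\theta(z_i)=h_\theta(x_{i-1})$ and $h_\tau(z_i)=h_\tau(x_i)$, step $i$ is a flip exactly when this label changes.

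A step may stay in place, so $b$ is nondecreasing. Cutting a zigzag in two shows that $b$ is subadditive. Hence

$$\rho=\lim_{K\to\infty}b(K)/K$$

exists. For real $t>0$ we put $r(t)=b(\lceil t\rceil)/\lceil t\rceil$.

There are four kinds of families. The table lists the errors that we will prove for a fixed finite family.

| Kind | Profile | $R(0,m)$ |
|---|---|---|
| flip-free | $b(1)=0$, hence $b\equiv0$ | $O(1/m)$ |
| bounded | $1\le\sup b<\infty$ | of order $m^{-1/2}$ |
| sublinear | $\sup b=\infty$ and $\rho=0$ | of order $b(\lceil\sqrt m\rceil)/\sqrt m$ |
| linear | $\rho>0$ | at least $\rho/2$ |

If of any two embeddings in the family one is a function of the other, the family is flip-free. Indeed, each $z_i$ then shares both of its cells with $x_{i-1}$ or with $x_i$, so $z_i\notin C$.

**Example 1:** Let $\mathcal X=\{0,1\}^2$. Let $\theta$ keep and predict the first bit, and $\tau$ the second. The zigzag $00\sim_\theta01\sim_\tau11\sim_\theta10\sim_\tau00$ can be repeated, so $b(K)=K$. This is essentially the example of Johansson et al. (2019).

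**Example 2 (all growth rates occur):** Let $\beta(K)$ be nondecreasing, with $\beta(1)=1$ and $\beta(K)/K$ nonincreasing. Let $\mathcal X$ be a disjoint union of paths $x_0,z_1,x_1,\dots,z_j,x_j$, one for each $j\ge1$. The nonsingleton $\theta$-cells are $\{x_{i-1},z_i\}$, and the nonsingleton $\tau$-cells are $\{z_i,x_i\}$. Both heads label the cell of $x_i$ by the parity of $\lfloor i\beta(j)/j\rfloor$.

A step moves at most two places along a path, and it can pass a point of $C$ only in the forward direction. So $K$ steps on path $j$ contain at most $\min\{\beta(j),\,K\beta(j)/j+1\}$ flips. Together with path $K$ itself, this gives

$$\lfloor\beta(K)\rfloor\le b(K)\le\beta(K)+1.$$

In these families the test labels are always identifiable. For $z_i\in C$, the points before $z_i$ form a union of $\tau$-cells, and adding $z_i$ gives a union of $\theta$-cells. If both defects vanish, then $D_{te}(\{z_i\})=D_{tr}(\{z_i\})=0$. Thus identifiability alone implies no rate. For $\beta(K)=K$ it does not even imply adaptation in the sense of Definition 1.1.

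**Example 3 (binning and clipping):** Let $\mathcal X=\mathbb R$, let all embeddings be monotone, and let each $h_\theta$ change value at most $q$ times. Then $b\le q$.

To see this, note that cells are intervals, and that a point lying in both cells of some $z\in C$ is itself in $C$. In a flip $x\sim_\theta z\sim_\tau x'$, the point $z$ therefore lies strictly between the other two, say $x<z<x'$. For the same reason, the $\theta$-cell of $z$ has no point outside $C$ to the right of $z$, and its $\tau$-cell has none to the left. A step from the right of $z$ to its left would need such a point, so there is no such step. The points outside $C$ form at most $q+1$ runs of constant label. Each flip passes one boundary between runs, and that boundary is never passed again.

---

## 1.4 Error Bounds for Learned Embeddings

### 1.4.1 A Distance Tailored to the Family

Aligning an embedding lets us compare training and test averages of functions of that embedding, and of nothing else. The set $C$ depends on two embeddings at once. The following lemma separates them.

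Fix $K\ge1$ and put $B=b(K)+2$.

**Lemma 1.3** *For all $\theta,\tau\in\Theta$ there are functions $u_{\theta,\tau},v_{\theta,\tau}:\mathcal X\to[0,B]$, the first constant on $\theta$-cells and the second constant on $\tau$-cells, such that*

$$\mathbf 1_C\ \le\ u_{\theta,\tau}-v_{\theta,\tau}\ \le\ \frac BK+B\,\mathbf 1_C .$$

**Proof:** Put $V_0\equiv0$, and for $k=1,\dots,K$ define

$$U_k(y)=\max\{\mathbf 1_C(z)+V_{k-1}(z): z\sim_\theta y\},$$

$$V_k(y)=\max\big(\{0\}\cup\{U_k(x):x\sim_\tau y,\ x\notin C\}\big).$$

The values are integers between $0$ and $k$, so the maxima exist. Unrolling the recursion, $U_k(y)$ is the largest number of indices $i$ with $z_i\in C$ in a sequence

$$y\sim_\theta z_1\sim_\tau x_1\sim_\theta z_2\sim_\tau\cdots\sim_\tau x_{l-1}\sim_\theta z_l,\qquad l\le k,\quad x_i\notin C .$$

If $l\le 2$, this number is at most $2$. Otherwise, deleting $y$, $z_1$ and $z_l$ leaves a zigzag with $l-2$ steps. Hence $U_k\le B$ and $V_k\le B$. Define

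$$u_{\theta,\tau}=\frac1K\sum_{k=1}^{K}U_k,\qquad v_{\theta,\tau}=\frac1K\sum_{k=0}^{K-1}V_k .$$

Choosing $z=y$ gives $U_k\ge\mathbf 1_C+V_{k-1}$, and averaging proves the left inequality. For $y\notin C$, choosing $x=y$ gives $U_k(y)\le V_k(y)$. The sum then telescopes:

$$u_{\theta,\tau}(y)-v_{\theta,\tau}(y)\le\frac{V_K(y)-V_0(y)}K\le\frac BK.$$

On $C$, the difference is at most $B$. ■

**Definition 1.4** *With the functions just constructed, let $\mathcal A_\theta$ consist of the sets $\{u_{\theta,\tau}>t\}$ and $\{v_{\tau,\theta}>t\}$, for $\tau\in\Theta$ and $t\in\mathbb R$. Put*

$$J_K(\theta)=Er^{tr}(h_\theta)+\tfrac12\, d_{\mathcal A_\theta}(D_{tr},D_{te}).$$

*Let $d_K$ be the larger of $1$ and the VC dimension of $\{h_\theta:\theta\in\Theta\}\cup\bigcup_\theta\mathcal A_\theta$. The family is **tame** if $d_K<\infty$ for every $K$.*

Every set in $\mathcal A_\theta$ is a union of $\theta$-cells. So $d_{\mathcal A_\theta}$ is a distance between the embedded distributions, and $J_K(\theta)\le\operatorname{def}(\theta)$.

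Call a family *definable* if $\mathcal X$, a parameter set for $\Theta$, and the maps $(\theta,x)\mapsto\phi_\theta(x)$ and $(\theta,x)\mapsto h_\theta(x)$ are definable in an o-minimal expansion of the real field. Call it *semialgebraic* if they are definable in the real field itself. A fixed ReLU architecture is semialgebraic. Architectures that also use sigmoid, tanh or softmax units are definable, because the real exponential field is o-minimal (Wilkie, 1996).

**Lemma 1.5**
1. *A family of $N\ge2$ representations has $d_K\le c\log N$ for all $K$.*
2. *Every definable family is tame.*
3. *A semialgebraic family has $d_K=O(K\log 2K)$, with a constant depending on the family.*

**Proof:** (1) The class is a union of $N$ sets and $2N^2$ chains. It has at most $N+2N^2(n+1)$ traces on $n$ points.

(2) For fixed $K$, the conditions $u_{\theta,\tau}(y)>t$ and $v_{\theta,\tau}(y)>t$ are first-order in $(\theta,\tau,t,y)$. A definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).

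(3) Each of the $O(K^2)$ conditions $U_k(y)\ge j$ and $V_k(y)\ge j$ is an existential formula in $(\theta,\tau,y)$. It has $O(K)$ quantified variables and $O(K)$ polynomials of bounded degree. By quantifier elimination (Renegar, 1992, Theorem 1.2), it is equivalent to a Boolean combination of sign conditions on $(2K)^{O(K)}$ polynomials of degree $(2K)^{O(K)}$.

By Warren's bound, $M\ge p$ polynomials of degree at most $q$ in $p$ variables have at most $(8eqM/p)^p$ sign patterns (Goldberg and Jerrum, 1995). So, as $(\theta,\tau)$ varies, the functions $u_{\theta,\tau}$, $v_{\theta,\tau}$ and $h_\theta$ have at most $(n(2K)^K)^{O(1)}$ restrictions to any $n$ points. Each restriction has at most $n+1$ superlevel sets. Shattering $n$ points therefore requires $n=O(K\log 2K)$. ■

### 1.4.2 Relative Error Bounds

**Theorem 1.6** *For every family, every pair of tasks, every $K\ge1$ and all $\theta,\tau\in\Theta$,*

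$$|Er^{te}(h_\theta)-Er^{te}(h_\tau)|\ \le\ D_{te}(C_{\theta,\tau})\ \le\ (b(K)+2)\Big(\frac1K+J_K(\theta)+J_K(\tau)\Big).$$

**Proof:** The first inequality is immediate. Write $u=u_{\theta,\tau}$ and $v=v_{\theta,\tau}$. Since $\int u\,dD=\int_0^B D(u>t)\,dt$, the training and test means of $u$ differ by at most $\frac B2 d_{\mathcal A_\theta}(D_{tr},D_{te})$. The same holds for $v$ with $\mathcal A_\tau$. Using both sides of Lemma 1.3, and omitting the arguments of the distances,

$$\begin{aligned}
D_{te}(C)&\le\int(u-v)\,dD_{te}\\
&\le\int(u-v)\,dD_{tr}+\tfrac B2\big(d_{\mathcal A_\theta}+d_{\mathcal A_\tau}\big)\\
&\le\tfrac BK+B\,D_{tr}(C)+\tfrac B2\big(d_{\mathcal A_\theta}+d_{\mathcal A_\tau}\big).
\end{aligned}$$

At each point of $C$ one of the two classifiers errs, so $D_{tr}(C)\le Er^{tr}(h_\theta)+Er^{tr}(h_\tau)$. ■

If all members share one embedding, the recursion gives $u=\mathbf 1_C$ and $v=0$. The distinguishing sets are then symmetric differences of classifiers, and the proof reduces to that of Ben-David (2009, Theorem 1.7).

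Let $\hat J_K$ be $J_K$ computed from the two samples. It takes finitely many values, so it has a minimizer $\hat\theta$.

**Corollary 1.7** *If $d_K<\infty$, then for every pair of tasks and every $\theta\in\Theta$,*

$$\mathbf E\,Er^{te}(h_{\hat\theta})\le Er^{te}(h_\theta)+(b(K)+2)\Big(\frac1K+2J_K(\theta)+c\sqrt{\frac{d_K}m}\Big).$$

**Proof:** For a class of VC dimension at most $d$, where $d\ge1$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{d/m})$ (Devroye and Lugosi, 2001). Apply this to the error sets of the classifiers, and to $\bigcup_\theta\mathcal A_\theta$ under each marginal. It follows that $\xi=\sup_\theta|\hat J_K(\theta)-J_K(\theta)|$ has mean $O(\sqrt{d_K/m})$. Now use $J_K(\hat\theta)\le J_K(\theta)+2\xi$ in Theorem 1.6. ■

The usual distance, built from the heads alone, cannot replace $d_{\mathcal A_\theta}$.

**Example 4:** Let $\mathcal X=(\mathbb Z\setminus\{0\})\times\{0,1\}$. Put $\phi_\theta(j,s)=j$, $\phi_\tau(j,0)=j$ and $\phi_\tau(j,1)=\frac12-j$. Both heads test positivity. Since $\phi_\tau$ is injective, the family is flip-free.

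Draw $j$ uniformly subject to $|j|\le n$ and label by $h_\theta$, with $s=0$ in training and $s=1$ in testing. Then $\theta$ is perfect. The representation $\tau$ has training error $0$ and test error $1$. Yet its two embedded distributions are within $1/n$ in the distance defined by intervals, which are the symmetric differences of threshold heads.

### 1.4.3 Matching Lower Bounds

The next lemma holds for every family and applies to all learners.

**Lemma 1.8** *For all $K,m\ge1$,*

$$R\Big(\frac1{2K},m\Big)\ge\frac{b(K)}{2K},\qquad R(0,m)\ge\frac\rho2,\qquad R(0,m)\ge\frac{r(\sqrt m)}{16}.$$

**Proof:** Take a $K$-step zigzag for some $(\theta,\tau)$ with $b(K)$ flips, and write $[x]$ for the point mass at $x$. For $\eta\in[0,1)$, put

$$\alpha=\frac{1-\eta}K,\qquad \mu=\alpha\sum_{i=1}^K[z_i],\qquad D_{tr}=\alpha\sum_{i=1}^{K-1}[x_i]+\frac{\eta+\alpha}2\big([x_0]+[x_K]\big).$$

Label the training points by the common value of $h_\theta$ and $h_\tau$. Every classifier $h$ satisfies

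$$\mu(h\ne h_\theta)+\mu(h\ne h_\tau)\ge\mu(C)=\alpha\, b(K).\tag{1.1}$$

First take $\eta=0$ and $D_{te}=\mu$. Under $\phi_\theta$ the point $z_i$ merges with $x_{i-1}$, and under $\phi_\tau$ it merges with $x_i$. In either case the two images agree after moving mass $1/(2K)$ between the images of $x_0$ and $x_K$. So both defects are at most $1/(2K)$. The learner's input has the same distribution whether the test labels follow $h_\theta$ or $h_\tau$, and (1.1) gives the first inequality.

Now suppose $\alpha\le\eta$, and consider the two test marginals

$$D_\theta=\mu+\frac{\eta-\alpha}2[x_0]+\frac{\eta+\alpha}2[x_K],\qquad D_\tau=\mu+\frac{\eta+\alpha}2[x_0]+\frac{\eta-\alpha}2[x_K].$$

Label them by $h_\theta$ and $h_\tau$ respectively. Replacing each $z_i$ by $x_{i-1}$ turns $D_\theta$ into $D_{tr}$. Replacing each $z_i$ by $x_i$ turns $D_\tau$ into $D_{tr}$. So $\theta$ is perfect in the first case and $\tau$ is perfect in the second, with the same training task.

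The Hellinger affinity $a=\sum_x\sqrt{D_\theta(x)D_\tau(x)}$ can only increase when atoms coincide. Therefore

$$a\ge1-\eta+\sqrt{\eta^2-\alpha^2}\ge1-\alpha^2/\eta.$$

The total variation distance between the two distributions of the learner's input is at most $\sqrt{1-a^{2m}}\le\alpha\sqrt{2m/\eta}$. Integrating (1.1) against the common part of these distributions gives

$$R(0,m)\ge\frac{\alpha\, b(K)}2\Big(1-\alpha\sqrt{2m/\eta}\Big).$$

Letting $K\to\infty$ and then $\eta\to0$ proves the second inequality. For the third, take $\eta=\frac12$ and $K=2\lceil\sqrt m\rceil$. The right side is then at least $b(K)/(8K)\ge r(\sqrt m)/16$. ■

We can now state the characterization.

**Theorem 1.9** *Let $\Theta$ be tame; for example, finite or definable.*

1. *We have $\rho/2\le R(0,\infty)\le\rho$. In particular, $\Theta$ allows adaptation if and only if $b(K)=o(K)$. In that case, minimizing $\hat J_K$ with a suitable $K=K(m)$ achieves it.*
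2. *For every $K\ge1$,*
$$\frac{b(K)}{2K}\le R\Big(\frac1{2K},\infty\Big)\le\frac{2b(K)+4}K .$$
3. *There is a finite $\kappa$ with $R(\varepsilon,\infty)\le\kappa\varepsilon$ for all $\varepsilon$ if and only if $b$ is bounded. The least such $\kappa$ lies between $\sup b$ and $2\sup b+4$.*

**Proof:** Corollary 1.7 and $J_K\le\operatorname{def}$ give, for every $K$,

$$R(\varepsilon,\infty)\le(b(K)+2)(1/K+2\varepsilon).$$

Letting $K\to\infty$ gives the upper bounds in (1) and (3). Taking $\varepsilon=1/(2K)$ gives the upper bound in (2). For the learner in (1), let $K(m)\to\infty$ slowly enough that $K(m)^2d_{K(m)}/m\to0$. All the lower bounds follow from Lemma 1.8. ■

For finite families, the profile gives the whole learning curve.

**Theorem 1.10** *Let $\Theta$ have $N\ge2$ members.*

1. *If $b(1)=1$, then for all $\varepsilon\ge0$ and $m\ge1$, with $1/0=\infty$,*
$$\frac1{16}\,r\Big(\min\Big\{\frac1\varepsilon,\sqrt m\Big\}\Big)\ \le\ R(\varepsilon,m)\ \le\ c\;r\Big(\min\Big\{\frac1\varepsilon,\sqrt{\frac m{\log N}}\Big\}\Big).$$
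*The two sides differ by a factor $O(\sqrt{\log N})$.*
2. *If $b(1)=0$, then $R(0,m)\le c(\log N)/m$.*

**Proof:** (1) For the lower bound, use the first inequality of Lemma 1.8 with $K=\lceil1/\varepsilon\rceil$ when $1/\varepsilon\le\sqrt m$, and the third inequality otherwise.

For the upper bound, let $t$ be the minimum on the right. If $t\le1$, then $r(t)=1$ and there is nothing to prove. Otherwise take $K=\lceil t\rceil\le2t$ in Corollary 1.7. By Lemma 1.5, each term in the last parenthesis there is $O(1/K)$, and $b(K)+2\le3b(K)$. The comparison of the two sides follows from the monotonicity of $b$.

(2) Let $E_{\theta,\tau}$ be the union of the $\theta$-cells contained in $C_{\theta,\tau}$. If both cells of some $z\in C_{\theta,\tau}$ contained points outside $C_{\theta,\tau}$, there would be a flip. Hence

$$C_{\theta,\tau}=E_{\theta,\tau}\cup E_{\tau,\theta}.$$

Let $\Theta_0$ be the set of representations consistent with the labeled sample, and let $\hat D_{te}$ be the empirical test marginal. Output a $\sigma\in\Theta_0$ that minimizes $\max_{\tau\in\Theta_0}\hat D_{te}(E_{\sigma,\tau})$.

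Let $\theta$ be perfect, so that $\theta\in\Theta_0$. For $t>0$ put $\gamma=(2\ln N+t)/m$. By Chernoff and union bounds, the following hold with probability at least $1-3e^{-t}$:

- Every $\tau\in\Theta_0$ has $D_{tr}(C_{\theta,\tau})\le\gamma$.
- For each of the $N^2$ sets $E$, each of $D_{te}(E)$ and $\hat D_{te}(E)$ is at most twice the other plus $O(\gamma)$.

Since $E_{\theta,\tau}$ is a union of $\theta$-cells, $D_{te}(E_{\theta,\tau})=D_{tr}(E_{\theta,\tau})\le\gamma$ for all $\tau\in\Theta_0$. So the minimized quantity is $O(\gamma)$, and therefore $D_{te}(E_{\sigma,\theta})=O(\gamma)$. Adding the two sets gives $D_{te}(C_{\theta,\sigma})=O(\gamma)$. Integrate over $t$. ■

The factor $\log N$ in (1) cannot be removed in general. Take a two-member family and $d$ disjoint copies of its domain. Let each copy choose its own member, and let the embedding retain the index of the copy. Then $N=2^d$ and $b$ is unchanged. Give each copy mass $1/d$ and use the construction of Lemma 1.8 in each. Changing the choice in one copy leaves affinity at least $1-\alpha^2/(\eta d)$. Applying the two-point argument to one copy at a time, as in Assouad's lemma, gives $R(0,m)\ge r(\sqrt{m/d})/16$.

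**Corollary 1.11** *Let $\Theta$ be semialgebraic with $b(1)=1$. There is a constant $c_\Theta$ such that, for every integer $K\ge1$, we have $R(0,m)\ge r(K)/16$ when $m\le K^2$, and $R(0,m)\le c\,r(K)$ when $m\ge c_\Theta K^3\log 2K$.*

**Proof:** Use Lemma 1.8 and the monotonicity of $R$ in $m$ for the first claim. Use Corollary 1.7 and Lemma 1.5(3) for the second. ■

Tameness cannot be dropped from Theorem 1.9, even if the family contains only two distinct classifiers.

**Example 5:** Let $\mathcal X=\mathbb N\times\{0,1\}^2$, viewed as a sequence of blocks of four points. For $\omega\in\{0,1\}^{\mathbb N}$, let $\theta_\omega$ merge the two points of block $j$ whose first bit is $\omega_j$, merge nothing else, and predict the first bit. Define $\tau_\omega$ in the same way with the second bit. For any two members, a block admits a flip in at most one direction. So $b(K)=1$ for all $K\ge1$.

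Choose $\omega$ uniformly at random, and let $D_{tr}$ be uniform on the points $(j,\omega_j,\omega_j)$ with $j\le n$. The test marginal uniform on $(j,\omega_j,1-\omega_j)$, labeled by the first bit, makes $\theta_\omega$ perfect. The one uniform on $(j,1-\omega_j,\omega_j)$, labeled by the second bit, makes $\tau_\omega$ perfect.

Consider the two samples and a fresh test point. Given that these $2m+1$ points lie in distinct blocks, their joint distribution is the same in both cases, while the correct labels of the test point are opposite. Letting $n\to\infty$ gives $R(0,m)\ge1/2$ for every $m$.

### 1.4.4 Distinguishing Features of These Bounds

- **They compete with the best embedding.** The classical bound, applied to the embedding the learner selects, contains that embedding's unobservable $\lambda$. Corollary 1.7 holds against every $\theta$ in the family. The selected embedding does not appear on its right side.
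- **They show that distribution matching loses nothing in scope.** For a tame family, if any learner can exploit the existence of a perfect representation, then so can one that minimizes training error plus a $d_{\mathcal A}$ distance.
- **They are distribution-free.** The lower bounds use finitely supported distributions, and within each instance one classifier labels both tasks correctly. Further assumptions, such as overlapping supports, may rescue a family with $\rho>0$.
- **They are statistical.** We make no claim that $\hat J_K$ can be minimized efficiently.

---

## 1.5 Concrete Architectures

### 1.5.1 Smooth embeddings

Zigzags need not close up. This makes the obstruction in Example 1 a local phenomenon.

**Proposition 1.12** *Let $p$ be an interior point of $\mathcal X\subseteq\mathbb R^n$, and let $\theta,\tau\in\Theta$. Suppose that, near $p$, both embeddings are smooth and of constant rank, $h_\theta=\mathbf 1[f_\theta>0]$ and $h_\tau=\mathbf 1[f_\tau>0]$. Here $f_\theta$ is a smooth function of $\phi_\theta$, and $f_\tau$ is a smooth function of $\phi_\tau$. Suppose also that:*

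- *$f_\theta(p)=f_\tau(p)=0$;*
- *$\nabla f_\tau(p)$ is not in the row space of the Jacobian of $\phi_\theta$ at $p$;*
- *$\nabla f_\theta(p)$ is not in the row space of the Jacobian of $\phi_\tau$ at $p$.*

*Then $b(K)=K$ for all $K$, and $R(0,m)\ge1/2$ for all $m$.*

**Proof:** Project $\nabla f_\tau$ onto the kernel of the Jacobian of $\phi_\theta$, and rescale. On a small ball around $p$, this gives a bounded smooth vector field whose flow preserves $\phi_\theta$, hence $f_\theta$, and increases $f_\tau$ at unit speed. Construct a second field with the roles exchanged.

Follow each field from $p$ for time $\delta$, reaching a point $x_0$ with $(f_\theta,f_\tau)=(\delta,\delta)$. Follow the first field for time $-2\delta$, reaching $z_1$ with values $(\delta,-\delta)$. Follow the second for time $-2\delta$, reaching $x_1$ with values $(-\delta,-\delta)$. Continue with alternating signs. Every step is a flip. The total time used in $K$ steps is $(4K+2)\delta$, so for small $\delta$ the zigzag stays in the ball. Thus $\rho=1$, and Lemma 1.8 applies. ■

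**Corollary 1.13** *Let $\mathcal W$ be a nonempty set of linear subspaces of $\mathbb R^n$. Let $\Theta$ consist of the orthogonal projections onto members of $\mathcal W$, each with all affine threshold heads. Then $\Theta$ allows adaptation if and only if $\mathcal W$ is totally ordered by inclusion.*

**Proof:** If $W$ and $W'$ are incomparable, choose $w\in W\setminus W'$ and $w'\in W'\setminus W$. Apply Proposition 1.12 at the origin to $\langle w,\cdot\rangle$ and $\langle w',\cdot\rangle$. If $\mathcal W$ is a chain, it is finite, so the family is semialgebraic. It is also flip-free, and Theorem 1.9 applies. ■

### 1.5.2 The criterion is undecidable

For ordinary learning, the size of a ReLU network bounds its sample complexity. For adaptation there is no computable bound of this kind.

Write $\operatorname{clip}(t;\ell)=\max\{-\ell,\min\{t,\ell\}\}$, applied coordinatewise to vectors. A *saturated linear map* has the form $T(w)=\operatorname{clip}(Aw;1)$, with $A$ a rational square matrix. It is *nilpotent* if $T^k\equiv0$ for some $k$. Blondel et al. (2001, Theorem 1) prove that nilpotence of saturated linear maps is undecidable.

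**Theorem 1.14** *Consider families of two representations on domains $[-1,1]^{n+1}\times\{0,1\}$. The embeddings are ReLU networks with rational weights, and both heads test whether the last feature is positive.*

1. *It is undecidable whether such a family allows adaptation.*
2. *No computable function of the two networks bounds, for all such families that allow adaptation, the least $m$ with $R(0,m)<1/16$.*

**Proof:** Let $T$ be a saturated linear map on $\mathbb R^n$. Its range lies in $[-1,1]^n$, so it is nilpotent if and only if some power vanishes on that cube. On $Y=[-1,1]^n\times[-1,1]$ define

$$G(w,t)=\big(T(w),\ \operatorname{clip}(-t;\|w\|_1)\big).$$

On $\mathcal X=Y\times\{0,1\}$ define

$$\phi_\theta(y,s)=y,\qquad\phi_\tau(y,s)=y+\operatorname{clip}(G(y)-y;\,2s).$$

Both are ReLU networks computable from $T$. We have $\phi_\tau(y,0)=y$ and $\phi_\tau(y,1)=G(y)$. Let

$$Y_0=\{t=0\}\cup\{w=0,\ t<0\}.$$

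The head is $0$ on $Y_0$, and $G(Y_0)\subseteq Y_0$. Outside $Y_0$, applying $G$ changes the value of the head. Hence $C=(Y\setminus Y_0)\times\{1\}$.

Suppose $T^K(w)\ne0$ for some $w$ in the cube. Since $T(0)=0$, the earlier iterates are also nonzero. The points $y_j=G^j(w,1)$, for $j\le K$, then have last coordinates of strictly alternating sign. Taking $x_j=(y_j,0)$ and $z_j=(y_{j-1},1)$ gives

$$T^K\not\equiv0\text{ on the cube}\quad\Longrightarrow\quad b(K)=K.\tag{1.2}$$

Suppose instead that $T^k\equiv0$ on the cube. Then $G^{k+1}(Y)\subseteq Y_0$. Reversing a zigzag exchanges $\theta$ and $\tau$, so it suffices to consider the order $(\theta,\tau)$. Consider a step from $(y,s)$ to $(y',s')$. Its middle point has $\phi_\tau$-image $y$ or $G(y)$.

- If $s'=0$, then $y'\in\{y,G(y)\}$.
- If $s'=1$, then $y'\in Y_0$, because $(y',s')\notin C$.

So at each step the first component stays put, advances by $G$, or moves into $Y_0$. Once in $Y_0$ it remains there, with constant label. It reaches $Y_0$ after at most $k+1$ changes, so $b\le k+1$.

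By Theorem 1.9, the family allows adaptation if and only if $T$ is nilpotent. This proves (1).

If $R(0,m)<1/16$, then Lemma 1.8 and (1.2) show that $T^{\lceil\sqrt m\rceil}$ vanishes on the cube. Whether a given power of $T$ vanishes there is a decidable question of linear real arithmetic. A computable bound on $m$ would therefore decide nilpotence. This proves (2). ■

### 1.5.3 Some remaining questions

For infinite semialgebraic families, Corollary 1.11 leaves a gap between $K^2$ and $K^3\log K$ examples. When adaptation is impossible, Theorem 1.9 locates the limiting error only within a factor of two. For families that are not tame, the condition $b(K)=o(K)$ remains necessary, but we have no characterization.
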